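# Computing the Optimal Trigger Bound for Event-Based LQG Control Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computational complexity of optimal event-based sampling in continuous-time linear-quadratic-Gaussian (LQG) control. For integrators, the optimal trigger bound is an ellipsoid that can be computed efficiently in any dimension, and it has been asked whether a closed form exists for general dynamics. We prove that evaluating the optimal sampling decision is PSPACE-hard, already for integrators combined with undamped oscillators. This holds for one fixed sequence of plants, so their trigger bounds have no polynomial-size representation by circuits unless PSPACE ⊆ P/poly. For skew-symmetric dynamics we give a matching polynomial-space algorithm for the value function. We also prove that computing the optimal cost is #P-hard, for a class of unstable plants. The results concern growing system order, data written in binary, and a prescribed number of correct bits. They do not exclude approximation to a fixed accuracy.

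## I. INTRODUCTION

When transmissions are costly, a sensor can save resources by sending only when its information is worth the price. Åström and Bernhardsson [1] quantified the gain for first-order systems. For LQG control with output feedback, the results of [2], [3] reduce the design to choosing reset times for a linear system driven by white noise.

Building on [4], Thelander Andrén, Bernhardsson, Cervin and Soltesz [5] formulated this choice as a free boundary problem. For integrators, the trigger bound is an ellipsoid given by a Riccati-like equation, which they solve by a scalar search. For other systems they use a grid whose size is exponential in the order. They ask whether a general closed form exists, and name efficient methods for higher orders as the main remaining task.

Other work treats isotropic second-order systems [6], approximation by basis functions [7], and suboptimal schemes with guarantees [8]. For related stopping problems there are integral equations for the boundary [9] and simulation methods that are efficient at fixed accuracy [10]. None of these gives a general solution comparable to the Riccati equations of LQG control. The classical hardness results in stochastic control concern discrete models with combinatorial data [11]–[13]. They do not cover a problem with linear dynamics, Gaussian noise, convex quadratic cost and a single action.

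Our contribution is to show that, under standard complexity assumptions, no efficiently computable general solution exists:

- The optimal sampling decision is PSPACE-hard, even if the plant is known in advance (Theorem 1).
- For skew-symmetric dynamics, evaluating the value function is PSPACE-complete (Theorems 1 and 2).
- The optimal cost is #P-hard to compute (Theorem 3).

Encoding Boolean variables in sinusoids goes back to Plaisted [14], and related NP-hardness results for deterministic linear systems appear in [15]. Kawamura [16] proved PSPACE-completeness for nonlinear differential equations, with accuracy measured in bits as here. Our main step combines oscillators with the martingale $|W(t)|^2-Nt$ of an $N$-dimensional Brownian motion. Together they let a time-invariant quadratic cost simulate a stopping reward specified by a Boolean circuit.

## II. PROBLEM FORMULATION

### A. The Reset System

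Consider the plant
$$
\dot x_p=Ax_p+B_ww+B_uu,\qquad z=C_zx_p+D_{zu}u,\qquad y=C_yx_p+D_{yw}w,
$$
under the standard $\mathcal H_2$ assumptions. Let $F$ and $L$ be the LQR and Kalman gains, and let $\gamma_0$ be the continuous-time LQG cost. With the controller structure of [2], [3], the LQG cost is $\gamma_0+J_H$ [5, Thm. 1]. Here $J_H$ is the long-run average of $\mathbb E[x^\top Qx]$ for the reset system
$$
dx=Ax\,dt+d\epsilon,\qquad x(t_i)=0. \tag{1}
$$
The $t_i$ are the sampling times, $Q=F^\top D_{zu}^\top D_{zu}F$, and $\epsilon$ is a Brownian motion of intensity $R=LD_{yw}D_{yw}^\top L^\top$. We write $d$ for the order of (1). The following lemma lets us work directly with $(A,Q,R)$.

**Lemma 1.** Given rational $A$, $Q\succ0$ and $R\succ0$, one can construct in polynomial time a rational plant that satisfies the standard assumptions and has these matrices in its reset system. Its cost $\gamma_0$ is rational and computable in polynomial time.

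*Proof.* See the appendix. ∎

### B. The Optimal Sampling Problem

The objective is to minimize $J_H+\rho f$, where $f$ is the average sampling rate and $\rho>0$. For (1) started at $x$ and run without resets, define
$$
C_x(\tau)=\mathbb E\int_0^\tau x(t)^\top Qx(t)\,dt .
$$
Stopping times are bounded unless otherwise stated, and they may use independent randomization. The optimal cost is
$$
J=\inf_{\tau}\frac{\rho+C_0(\tau)}{\mathbb E\tau}. \tag{2}
$$
Indeed, repeating a rule $\tau$ attains the ratio in (2). Conversely, any scheme can be truncated at a time $T$. Applying $J\mathbb E\tau-C_0(\tau)\le\rho$ conditionally to each of its sampling intervals shows that its expected total cost is at least $JT$.

The gain from postponing a sample at $x$, and the no-sampling region, are
$$
U(x)=\sup_\tau\,[J\,\mathbb E\tau-C_x(\tau)],\qquad \Omega=\{x:U(x)>0\}. \tag{3}
$$
The optimal trigger bound is $\partial\Omega$. For all systems below, the supremum in (3) remains finite when $J$ is replaced by any other number. It is convex, and hence continuous, in that number. Therefore (2) gives $U(0)=\rho$.

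If $A^\top=-A$, Itô's formula gives
$$
\mathbb E|x(\tau)|^2=|x|^2+\operatorname{Tr}R\;\mathbb E\tau,\qquad
\mathbb E|x(\tau)|^4\le|x|^4+6\operatorname{Tr}R\;\mathbb E\int_0^\tau|x(t)|^2dt .
$$
By Jensen's inequality,
$$
C_x(\tau)\ge a(\mathbb E\tau)^2,\qquad a=\lambda_{\min}(Q)\operatorname{Tr}R/6 . \tag{4}
$$

**Remark 1.** For such $A$, the value function of [5] is $V=-U$. To see this, let $V$ be a bounded solution of the free boundary problem in [5, Thm. 2] to which Itô's formula applies, normalized by $V(0)=-\rho$. Then
$$
J\mathbb E\tau-C_x(\tau)\le\mathbb EV(x(\tau))-V(x)\le-V(x).
$$
The first inequality is an equality up to the hitting time of $\{V=0\}$, and this time has finite mean by (4).

### C. The Model of Computation

All data are rational and written in binary. An algorithm for error $2^{-\ell}$ is *polynomial* if its resources are polynomial in the input length and $\ell$. In this sense, the integrator solution of [5, Thms. 3 and 4] takes polynomial time.

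We call a quantity *moderate* if it is at most $2^{\mathrm{poly}}$, where poly is a polynomial in the size of the input. Constants in $O(\cdot)$ are absolute.

## III. THE COMPLEXITY OF THE TRIGGER BOUND

Deciding whether a quantified Boolean formula is true is PSPACE-complete [17]. By padding, we may assume that the formula is a string $\varphi$ of large even length $n$, with quantifier prefix $\exists u_1\forall u_2\cdots\forall u_n$.

**Theorem 1.** For each such $n$ one can construct, in time polynomial in $n$, rational data $(A,Q,R,\rho)$ and a rational $\nu>0$, with
$$
A^\top=-A,\qquad \|Q-I\|\le\tfrac12,\qquad R\succ0\ \text{diagonal},
$$
that have the following property. From any formula $\varphi$ of length $n$ one can compute in polynomial time a state $x_\varphi\in\{0,\pm1\}^d$ such that, whenever $|x-x_\varphi|\le\nu$,
$$
U(x)\ge\nu\ \text{ if $\varphi$ is true},\qquad U(x)=0\ \text{ if $\varphi$ is false}.
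$$

The plant depends only on $n$, and the formula enters only through the state. Offline computation therefore does not remove the difficulty.

**Corollary 1.** Deciding whether $x\in\Omega$ is PSPACE-hard. Unless PSPACE ⊆ P/poly, no Boolean circuits of polynomial size make this decision for the plants of Theorem 1. This holds even if they only have to be correct at states in $\{0,\pm1\}^d$ at distance at least $\nu$ from $\partial\Omega$.

The corollary covers every representation of polynomial size that can be evaluated in polynomial time, however it was found. Examples are polynomial inequalities, unions of ellipsoids and piecewise linear neural networks with rational data. The next result shows that PSPACE is the right class.

**Theorem 2.** For $A^\top=-A$, $Q\succ0$ and $R\succ0$, both $J$ and $U(x)$ can be computed to within $2^{-\ell}$ in polynomial space.

*Proof.* See the appendix. ∎

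The rest of this section proves Theorem 1.

### A. Two Encoding Tools

Both tools are standard; compare [14], [15] and [18].

**Lemma 2.** Let $\omega\ge2$, $\lambda>0$ and $\omega_j=\lambda\omega^j$ for $j=1,\dots,m$. For any prescribed angles $\theta_j$, every interval of length $4\pi/(\lambda\omega)$ contains a time $t$ at which each $\omega_jt$ is within $4\pi/\omega$ of $\theta_j$ modulo $2\pi$.

*Proof.* Start at the left endpoint. For $j=1,\dots,m$, increase $t$ by less than $2\pi/\omega_j$ to make phase $j$ exact. The later steps change this phase by at most $2\pi\sum_{i\ge1}\omega^{-i}\le4\pi/\omega$. The total increase is at most $4\pi/(\lambda\omega)$. ∎

We represent a bit by a *spin* in $\{\pm1\}$. A polynomial is *multi-affine* if it is affine in each variable separately. Its maximum over a box is then attained at a vertex.

**Lemma 3.** Assign a spin to each input and each gate of a Boolean circuit. There is a multi-affine polynomial $H$ of degree at most two that vanishes on assignments consistent with all gates and is at least one on all other assignments. It is computable in polynomial time, and its coefficients are polynomially bounded.

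*Proof.* Use NAND gates. For input bits $a,b\in\{0,1\}$ and output bit $1-c$, the expression $ab-2(a+b)c+3c$ is zero if $c=ab$ and at least one otherwise. Sum over the gates, pass to spins, and replace squares of spins by one. ∎

### B. From Formulas to a Brownian Stopping Problem

For $u\in\{0,1\}^n$, let $f(u)$ be the truth value of the quantifier-free part of $\varphi$. For shorter strings put $f(u)=\neg(f_0\wedge f_1)$, where $f_0=f(u0)$ and $f_1=f(u1)$. Two such levels form an OR of ANDs, so $f(\emptyset)$ is the truth value of $\varphi$. Moreover,
$$
f(u)=(\neg f_0\wedge\neg f_0)\vee(f_0\wedge\neg f_1),\qquad
\neg f(u)=(f_0\wedge f_1)\vee(f_0\wedge\neg f_0). \tag{5}
$$
In each disjunction, at most one of the two terms is true.

Expanding $f(\emptyset)$ by (5) gives a binary tree of depth $N=2n$. The nodes at even depths below $N$ are disjunctions with at most one true child. The nodes at odd depths are conjunctions. The truth value $\psi(\beta)$ of a leaf $\beta\in\{0,1\}^N$ is computable in polynomial time from $(\varphi,\beta)$.

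Set $c_N=0$. For $k<N$, set $c_k=c_{k+1}+2^{k-N}$ if $k$ is odd and $c_k=c_{k+1}$ if $k$ is even. Give a node at depth $k$ the value
$$
v=c_k+2^{k-N}\,\mathbf 1_{\{\text{the node is true}\}} .
$$
Checking the two types of node gives
$$
v=\max\{c_k,\ \text{mean value of the two children}\},\qquad k<N. \tag{6}
$$
At even depths, $v$ equals the mean. All values lie in $[0,1]$. With $\Delta=2^{-N}$, the root has value $c_0+\Delta$ if $\varphi$ is true and $c_0$ otherwise. Put $c_*=c_0+\Delta/2$.

Equation (6) describes optimal stopping of fair coin tosses. We now let a standard Brownian motion $W$ in $\mathbb R^N$ toss the coins. Define
$$
b=4^N,\qquad K=b^{10N+10},\qquad \kappa=K^{-3},\qquad t_0=0,\qquad t_k=1-b^{-4k-2}\quad(1\le k\le N).
$$
For $p\in\mathbb R^N$, define the bits $\beta_k(p)=\lfloor b^{2k}p_k\rfloor\bmod2$.

An *option* is either the pair $(0,0)$ or a pair $(k,p)$ with $1\le k\le N$ and $p\in K^{-1}\mathbb Z^N\cap[-K,K]^N$. The payoffs of the options are
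$$
c(0,0)=c_*,\qquad c(k,p)=c_k\quad(1\le k<N),\qquad c(N,p)=\psi(\beta(p)).
$$
Finally, let
$$
h(t,y)=\max_{(k,p)}\Big[c(k,p)-K\min\{(t-t_k)^2,1\}-K|y-p|^2\Big].
$$

**Lemma 4.** For large $n$, the following holds in any filtration $(\mathcal F_t)$ in which $W$ is a Brownian motion.

(i) If $\varphi$ is true, there is a random option $(k,p)$ with $k\ge1$, such that $t_k$ is a stopping time, $p$ is known at that time, and
$$
\mathbb E\big[c(k,p)-K|W(t_k)-p|^2\big]\ge c_*+\Delta/3 .
$$

(ii) If $\varphi$ is false, then for every stopping time $\tau$,
$$
\mathbb E\big(h(\tau,W(\tau))+\kappa|W(\tau)|^2\big)^+\le c_* .
$$

*Proof.* Put $r=\sqrt{2/K}$, $\mathcal G_0=\mathcal F_{1/2}$, and $\mathcal G_k=\mathcal F_{t_k+r}$ for $k\ge1$. The windows $[t_k-r,t_k+r]$ are disjoint. Let $B_k=\beta_k(W(t_k))$, and let $v_k$ be the value of the node $(B_1,\dots,B_k)$.

Given $\mathcal G_{k-1}$, the variable $b^{2k}W_k(t_k)$ is Gaussian with standard deviation at least $b/2$. Its density modulo 2 is a Riemann sum of a unimodal function, and hence equals $\frac12+O(1/b)$. Thus $B_k$ is conditionally fair up to $O(1/b)$. By (6),
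$$
\mathbb E[v_{k+1}\mid\mathcal G_k]\le v_k+O(1/b). \tag{7}
$$
Equality holds up to $O(1/b)$ when $k=0$ or $v_k>c_k$.

Let $\mathcal E$ be the event that $\beta(p)=B$ whenever $|p-W(t)|\le r$ for some $t$ with $|t-t_N|\le r$. We claim that
$$
\mathbb P(\mathcal E^c\mid\mathcal G_0)=O(N/b). \tag{8}
$$
Each coordinate of $W$ has mean oscillation $O(\sqrt r)$ over the last window. All these oscillations are therefore at most $b^{-2N-1}$, except with probability $O(N/b)$. In that case, bit $k$ can disagree only if $b^{2k}W_k(t_k)$ is within
$$
2/b+b^{2k}|W_k(t_N)-W_k(t_k)|
$$
of an integer. This distance is independent of $\mathcal F_{t_k}$ and has mean $O(1/b)$. The density estimate now gives (8).

(i) Let $k$ be the first index in $\{1,\dots,N-1\}$ with $v_k=c_k$, or $N$ if there is none. The equality case of (7) gives $\mathbb Ev_k=c_0+\Delta+O(N/b)$.

Let $p$ be a grid point nearest to $W(t_k)$. In each coordinate, $(W_i(t_k)-p_i)^2\le K^{-2}(1+W_i(t_k)^4)$. Hence $K\mathbb E|W(t_k)-p|^2=O(N/K)$. In particular, $|W(t_k)-p|\le r$ except with probability $O(N/K)$. When this holds together with $\mathcal E$, we have $c(k,p)=v_k$. Since $N/b=N\Delta^2$, the claim follows.

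(ii) The option $(0,0)$ contributes at most $c_*-K\min\{t^2,1\}$ to $h(t,y)+\kappa|y|^2$. For every other option,
$$
\kappa|y|^2\le2\kappa|p|^2+2\kappa|y-p|^2\le1/b+\tfrac K2|y-p|^2 .
$$
Such an option therefore contributes at most $c(k,p)+1/b$. It contributes at most $1/b$ unless $|t-t_k|\le r$ and $|y-p|\le r$.

On $\{\tau\le\frac12\}$, the quantity in (ii) is thus at most $c_*$. On $\{\tau>\frac12\}$ it is at most
$$
v_{k(\tau)}+1/b+\mathbf 1_{\mathcal E^c},
$$
where $k(\tau)$ is the first $k\ge1$ with $\tau\le t_k+r$, or $N$ if there is none. This index is a stopping time for $(\mathcal G_k)$. By (7) and (8), the conditional mean of the last expression given $\mathcal G_0$ is at most $c_0+O(N/b)\le c_*$. Since $\{\tau>\frac12\}\in\mathcal G_0$, this proves (ii). ∎

### C. Realization by a Reset System

*Proof of Theorem 1.* We use parameters $\omega$, $1/\varepsilon$ and $1/\nu$, chosen in this order as sufficiently large powers of four. Each requirement below is a moderate lower bound that depends only on $n$ and the earlier parameters. All three can therefore be taken to have polynomially many bits.

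**Step 1: A quadratic polynomial for the options.** Take a circuit, depending only on $n$, whose inputs are $\varphi$ and the name of an option. Let every name denote some option, and let every option have a name. The circuit outputs the dyadic numbers
$$
\alpha=c(k,p)-K(t_k^2+|p|^2),\qquad T=t_k,\qquad p
$$
in two's complement form.

Let $\sigma$ collect all spins of the circuit. The $n$ spins of $\varphi$ are fixed, and the remaining $m$ spins are *free*. The outputs $\alpha(\sigma)$, $T(\sigma)$ and $p(\sigma)$ are affine functions of $\sigma$. Let $\Lambda>0$ be a moderate upper bound on $\alpha+K(T^2+2|p|^2)$ over all assignments. With $H$ from Lemma 3, define
$$
\Phi(\sigma,s,y)=\alpha(\sigma)+2K\big(T(\sigma)s+p(\sigma)^\top y\big)-Ks^2-\Lambda H(\sigma).
$$
This polynomial has degree two, is multi-affine in $\sigma$, and is affine in $y$. For a consistent assignment naming $(k,p)$,
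$$
\Phi-K|y|^2=c(k,p)-K(s-t_k)^2-K|y-p|^2. \tag{9}
$$
For an inconsistent assignment,
$$
\Phi-K|y|^2\le-K|p|^2-K|y-p|^2\le-\kappa|y|^2. \tag{10}
$$
Let $\sigma^0$ be a consistent assignment naming $(0,0)$.

**Step 2: The system.** Let $A$ be block diagonal and skew-symmetric, with the blocks in the table. We first let noise act only on the last block, and call the resulting trajectory $x^\circ$.

| Block | Trajectory |
|---|---|
| Oscillators of frequency $\omega^j$, $1\le j\le m$ | $\sigma_j^0(\cos\omega^jt,\ \sin\omega^jt)$ |
| $n+1$ integrators | the spins of $\varphi$, and the constant 1 |
| Oscillator of frequency $\varepsilon$ | $(\cos\varepsilon t,\ \sin\varepsilon t)$ |
| $N$ integrators | $\varepsilon W(t)$ |

Put $x_\varphi=x^\circ(0)$ and $D=m+n+2$. Then $|x^\circ|^2=D+\varepsilon^2|W|^2$.

Let $\chi(t)$ consist of the numbers $\sigma_j^0\cos\omega^jt$ and the spins of $\varphi$, and put $s(t)=\varepsilon^{-1}\sin\varepsilon t$. Homogenizing $\Phi$ with the constant coordinate gives a symmetric matrix $M$, independent of $\varphi$, such that
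$$
x^\circ(t)^\top Mx^\circ(t)=\Phi(\chi(t),s(t),W(t)).
$$
The only entry of $M$ of order $\varepsilon^{-2}$ lies in the block of the slow oscillator, where $A$ has norm $\varepsilon$. Hence $\varepsilon\|A^\top M+MA\|$ has a moderate bound independent of $\varepsilon$. Define
$$
\delta=\varepsilon^{3/2},\qquad Q=I-\delta(A^\top M+MA),\qquad J^\circ=D-\delta KN .
$$
For small $\varepsilon$ we have $\|Q-I\|\le\frac12$ and $J^\circ\ge1$. The last diagonal block of $M$ is zero, and that of $Q$ is $I$.

Let $C^\circ(\tau)=\mathbb E\int_0^\tau x^{\circ\top}Qx^\circ dt$ and
$$
Y(t)=\Phi(\chi(t),s(t),W(t))-K|W(t)|^2 .
$$
Then $Y(0)=c_*$. Itô's formula for $x^{\circ\top}Mx^\circ$ has no second-order term, and $\mathbb E|W(\tau)|^2=N\mathbb E\tau$. We obtain the identity
$$
C^\circ(\tau)=J^\circ\,\mathbb E\tau+\varepsilon^2\,\mathbb E\int_0^\tau|W|^2dt-\delta\big(\mathbb EY(\tau)-c_*\big). \tag{11}
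$$

**Step 3: False formulas.** For all $t\ge0$,
$$
(s(t)-t_k)^2\ge\min\{(t-t_k)^2,1\}-6\varepsilon t .
$$
For $t\le3$ this follows from $|s(t)-t|\le\varepsilon t$. For $3\le t\le1/\varepsilon$ it follows from $s(t)\ge2$. For larger $t$, the right side is negative.

Since $\Phi$ is multi-affine in the spins, its value at $\chi(t)$ is at most its maximum over the free spins. Thus (9) and (10) give
$$
Y(t)+\kappa|W(t)|^2\le\big(h(t,W(t))+\kappa|W(t)|^2\big)^++6K\varepsilon t .
$$
Take $6K\varepsilon\le\kappa$. If $\varphi$ is false, Lemma 4(ii) gives $\mathbb EY(\tau)\le c_*-\kappa\mathbb E\tau$. By (11),
$$
C^\circ(\tau)\ge(J^\circ+\delta\kappa)\,\mathbb E\tau\qquad\text{for every }\tau. \tag{12}
$$

**Step 4: True formulas.** Follow Lemma 4(i) until time $t_k$, and choose a consistent assignment $\sigma$ naming $(k,p)$. By Lemma 2, a further wait of at most $4\pi/\omega$ brings every coordinate of $\chi$ within $4\pi/\omega$ of $\sigma$. This defines a stopping time $\tau\in[\frac12,2]$.

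The coefficients of $\Phi$ are moderate and do not depend on $\omega$ or $\varepsilon$. By (9), $Y(\tau)$ therefore differs from $c(k,p)-K|W(t_k)-p|^2$ in $L^1$ by at most $\omega^{-1/2}+\varepsilon$ times a moderate constant independent of both. We can thus ensure that $\mathbb EY(\tau)\ge c_*+\Delta/4$.

The middle term in (11) is at most $2N\varepsilon^2$, which is at most $\delta\Delta/8$ for small $\varepsilon$. Since $\kappa\le\Delta/16$,
$$
C^\circ(\tau)\le(J^\circ-\delta\kappa)\,\mathbb E\tau\qquad\text{for this }\tau. \tag{13}
$$

**Step 5: Full-rank noise and the price.** Let $R=\operatorname{diag}(\nu^2I,\varepsilon^2I_N)$, and start from any $x$ with $|x-x_\varphi|\le\nu$. The trajectory is then $x^\circ+e$, where
$$
e(t)=e^{At}\big(x-x_\varphi+\nu\widetilde W(t)\big)
$$
and $\widetilde W$ is a standard Brownian motion in the first $d-N$ coordinates.

For any standard scalar Brownian motion $Z$, the martingale $Z^4-6tZ^2+3t^2$ and the Cauchy–Schwarz inequality give
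$$
\tfrac14\mathbb E\tau^2\le\mathbb EZ(\tau)^4\le36\,\mathbb E\tau^2 .
$$
Also, $\mathbb EZ(\tau)^4=6\,\mathbb E\int_0^\tau Z^2dt$. Hence $\mathbb E\int_0^\tau|\widetilde W|^2dt\le144d\,\mathbb E\int_0^\tau|W|^2dt$. Since $x^{\circ\top}Qx^\circ\ge\frac12(1+\varepsilon^2|W|^2)$, it follows that
$$
\mathbb E\int_0^\tau e^\top Qe\,dt\le\iota^2C^\circ(\tau),\qquad \iota=O(\nu\sqrt d/\varepsilon).
$$
By the triangle inequality, uniformly in $\tau$,
$$
(1-\iota)^2C^\circ(\tau)\le C_x(\tau)\le(1+\iota)^2C^\circ(\tau). \tag{14}
$$
The same argument, started at the origin with no initial offset, compares $C_0(\tau)$ with $\varepsilon^2\mathbb E\int_0^\tau|W|^2dt$ within the same factors.

The latter is the integrator problem of [4], [5], for which
$$
\mathbb E\int_0^\tau|W|^2dt=\frac{\mathbb E|W(\tau)|^4}{2(N+2)}\ge\frac{N^2(\mathbb E\tau)^2}{2(N+2)} .
$$
Equality is approached by truncated exit times from balls. Choose
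$$
\rho=\frac{(N+2)(J^\circ)^2}{2N^2\varepsilon^2}.
$$
The integrator problem then has optimal cost $J^\circ$, so (2) gives $(1-\iota)^2J^\circ\le J\le(1+\iota)^2J^\circ$.

Finally, take $\nu\le\delta\kappa/4$ so small that $\iota\le\delta\kappa/(20D)$. If $\varphi$ is false, (12) and (14) give $C_x(\tau)\ge(J+\delta\kappa/2)\mathbb E\tau$ for every $\tau$. Hence $U(x)=0$, and every delay is strictly worse than sampling at once. If $\varphi$ is true, (13) and (14) give $U(x)\ge\frac12\delta\kappa\,\mathbb E\tau\ge\nu$. ∎

## IV. THE COMPLEXITY OF THE OPTIMAL COST

The states $x_\varphi$ are far from those that the closed loop typically visits, and Step 5 shows that the cost of these plants is very close to that of an integrator. One might therefore hope that at least $J$ always has a tractable formula. The next theorem excludes this unless #P is computable in polynomial time.

**Theorem 3.** Computing $J$ with relative error $2^{-\ell}$ is #P-hard, even for
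$$
A=I+S,\qquad S^\top=-S,\qquad R=I,\qquad \|Q-I\|\le\tfrac12 .
$$
Two such evaluations suffice to count the satisfying assignments of a Boolean circuit.

For $Q=I$ these problems are rotation invariant and reduce to one dimension, as in [6]. We show that the first-order correction to that case contains a counting problem.

### A. An Expansion of the Cost

Let $d=2m$, and group the coordinates in pairs. Let $M$ be symmetric with $\operatorname{Tr}M=0$ and $\|M\|\le\mu$, where $\mu\ge1$. Define $G(x)$ as the maximum of $y^\top My$ over all $y$ obtained from $x$ by rotating each pair separately. Let $\bar G$ be the mean of $G$ over the unit sphere.

For $\omega\ge100\mu$, let $S$ rotate pair $j$ at frequency $\omega^{2m+j}$. Put
$$
\delta=\omega^{-3m-1},\qquad \Pi=\tfrac12I-\delta M,\qquad Q=A^\top\Pi+\Pi A,\qquad \rho=2(\omega d/\delta)^2 .
$$
Then $\|Q-I\|\le4\mu/\omega$.

**Lemma 5.** With $R=I$ and $q=J+d/2$,
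$$
\frac\rho q-\frac12\log q=\lambda_d+\delta\big(\bar G+O(\mu/\omega)\big), \tag{15}
$$
where $\lambda_d$ depends only on $d$.

*Proof.* Itô's formula gives
$$
J\mathbb E\tau-C_0(\tau)=\mathbb E\big[q\tau-x(\tau)^\top\Pi x(\tau)\big]. \tag{16}
$$
Define
$$
Z(t)=e^{At}\int_0^\infty e^{-As}d\epsilon(s).
$$
Then $Z(0)\sim\mathcal N(0,I/2)$ and $t=\log|Z(t)|-\log|Z(0)|$. At any finite stopping time, $Z(\tau)-x(\tau)$ has law $\mathcal N(0,I/2)$ and is independent of $\mathcal F_\tau$.

Put $\lambda_d=-\frac12-\mathbb E\log|Z(0)|$. Since $|Z(0)|^2$ dominates an exponential variable of mean one, $\lambda_d<-\frac15$.

*Upper bound.* Let $g=G(Z(0)/|Z(0)|)$. For all $t$ we have $Z(t)^\top\Pi Z(t)\ge\frac12(1-2\delta g)|Z(t)|^2$. Replacing $x(\tau)$ by $Z(\tau)$ decreases the right side of (16) by $d/4$. Maximizing over $|Z(\tau)|$ on each path then bounds (16) by
$$
q\Big[\tfrac12\log q+\lambda_d-\tfrac12\mathbb E\log(1-2\delta g)\Big]+\frac d4
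=q\Big[\tfrac12\log q+\lambda_d+\delta\bar G+O(\delta^2\mu^2)\Big]+\frac d4 .
$$
This bound holds for every positive trial value of $q$, which gives the finiteness used in Section II-B. At the optimal $J$, the supremum of (16) is therefore $\rho$. The bound also gives $\rho\le q^2+d/4$, and hence $d/q\le\delta/\omega$.

*Lower bound.* Let $\tau_0$ be the first time that $|x|^2=q$. It has finite mean. Since $\log|\cdot|$ is subharmonic,
$$
\mathbb E\tau_0=\mathbb E\log|Z(\tau_0)|-\mathbb E\log|Z(0)|\ge\tfrac12\log q+\lambda_d+\tfrac12 .
$$
The process $e^{-St}x(t)$ is rotation invariant in law, and $G$ is invariant under $e^{St}$. Hence $\mathbb EG(x(\tau_0))=q\bar G$.

By Lemma 2, there is an $\mathcal F_{\tau_0}$-measurable delay $s\le4\pi\omega^{-2m-1}$ for which $y=e^{Ss}x(\tau_0)$ satisfies $y^\top My=G(x(\tau_0))+O(q\mu/\omega)$. For $\tau=\tau_0+s$,
$$
\mathbb E\big[x(\tau)^\top\Pi x(\tau)\mid\mathcal F_{\tau_0}\big]
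=e^{2s}\big(\tfrac q2-\delta y^\top My\big)+\tfrac d4(e^{2s}-1).
$$
We have $s-\frac12e^{2s}=-\frac12+O(s^2)$ and $s^2=O(\delta/\omega)$. The right side of (16) is therefore at least
$$
q\big[\tfrac12\log q+\lambda_d+\delta\bar G-O(\delta\mu/\omega)\big]-O(d).
$$
The bounded times $\tau\wedge T$ approach this value by dominated convergence. Dividing both bounds by $q$ proves (15). ∎

### B. Counting by a Gaussian Average

*Proof of Theorem 3.* Counting the satisfying assignments of a circuit $\psi:\{\pm1\}^n\to\{\pm1\}$ is #P-complete [19]. We may assume that $n$ is large.

Introduce a reference site $0$, two sites $i$ and $i'$ for each input, and one site for each gate. Let $o$ be the output gate. Take $H$ from Lemma 3, using the sites $i$ as inputs. Form $\widetilde H$ by dropping its constant term and multiplying its linear terms by $y_0$. Let $\Gamma\ge1$ be a polynomial bound on the sum of the absolute coefficients of $\widetilde H$. For a small $\theta>0$, define
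$$
P_\pm(y)=\frac{10\Gamma}{\theta}\sum_{i=1}^n\big(y_0y_i+y_0y_{i'}-3y_iy_{i'}\big)-\widetilde H(y)\pm\tfrac14y_0y_o .
$$

Give each site $k$ pairs of state coordinates, and let $y_a$ be the average of the first coordinates of the pairs at site $a$. Then $P_\pm(y)=x^\top M_\pm x$, with $\operatorname{Tr}M_\pm=0$. As the pairs rotate, $y_a$ ranges over $[-r_a,r_a]$, where $r_a$ is the average length of its pairs. Since $P_\pm$ is multi-affine and even,
$$
G_\pm(x)=\max_{\sigma:\ \sigma_0=1}P_\pm\big((r_a\sigma_a)_a\big).
$$

Let $x$ be a standard Gaussian vector. The $r_a$ are then independent and identically distributed, with mean $\bar r=\sqrt{\pi/2}$. Consider the event that
$$
|r_a/\bar r-1|\le\frac1{100\Gamma}\ \text{ for all }a,\qquad |r_i-r_{i'}|\ge\theta\bar r\ \text{ for all }i. \tag{17}
$$
Each $r_a$ is a $k^{-1/2}$-Lipschitz function of $x$ and has density at most $k$. By Gaussian concentration, a polynomial $k$ and a moderate $1/\theta$ make the failure probability of (17) at most $16^{-n}$.

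Suppose that (17) holds, and measure $P_\pm$ in units of $\bar r^2$. The $i$th summand is uniquely maximized by
$$
\sigma_i=-\sigma_{i'}=\xi_i,\qquad \xi_i=\operatorname{sign}(r_i-r_{i'}).
$$
Any other choice loses at least $10\Gamma$, while the terms outside the sum vary by at most $3\Gamma$. The input spins of every maximizer therefore equal $\xi$.

Next, an inconsistent assignment of the gates loses at least $0.94$ in $-\widetilde H$ and gains at most $0.52$ in the last term. Both maxima are thus attained at the consistent assignment, and
$$
G_+(x)-G_-(x)=\tfrac12r_0r_o\,\psi(\xi).
$$
Outside (17), we still have $|G_+-G_-|\le\frac12r_0r_o$. The vector $\xi$ is uniform on $\{\pm1\}^n$ and independent of $r_0$ and $r_o$. Since $G_\pm$ is homogeneous of degree two, the Cauchy–Schwarz inequality gives
$$
d\,(\bar G_+-\bar G_-)=\mathbb E[G_+(x)-G_-(x)]=\frac\pi4\,\mathbb E\psi(\xi)+O(4^{-n}). \tag{18}
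$$

Apply Lemma 5 to $M_+$ and $M_-$, with a common moderate $\mu$ and a common moderate $\omega\ge100\cdot4^n\mu d$. Evaluate both optimal costs with relative error $\rho^{-2}$. This determines each left side of (15) to within $O(1/\rho)$. Subtracting them eliminates $\lambda_d$, so (18) gives $\mathbb E\psi(\xi)$ with error $O(4^{-n})$. Rounding $2^{n-1}(1+\mathbb E\psi(\xi))$ yields the number of satisfying assignments. ∎

## V. CONCLUSION AND FUTURE WORK

The efficient solution of the event-based LQG problem for integrators does not extend to general plants unless P = PSPACE. Adding undamped oscillators makes evaluation of the value function PSPACE-complete. It also excludes polynomial-size circuits for the optimal trigger unless PSPACE ⊆ P/poly. For unstable oscillators, even the optimal cost is #P-hard. By Lemma 1, these lower bounds apply to output feedback plants under the standard assumptions, with the controller structure of [2], [3].

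The reductions use exponentially spread frequencies and exponentially small tolerances, and they say nothing about a fixed order such as two. It remains open whether hardness persists for well-conditioned data of polynomial magnitude, and whether the cost $J$ alone is PSPACE-hard. The question in [5] of whether $\Omega$ is always star-shaped is not settled here.

## APPENDIX

### Proof of Lemma 1

Choose a rational $\theta>0$ such that $Q-\theta(A+A^\top)$ and $R-\theta(A+A^\top)$ are positive definite. Find rational rectangular matrices with
$$
N_1^\top N_1=Q,\qquad N_2^\top N_2=Q-\theta(A+A^\top),
$$
$$
N_3^\top N_3=R,\qquad N_4^\top N_4=R-\theta(A+A^\top).
$$
These are obtained in polynomial time from $LDL^\top$ factorizations. Indeed, a positive rational $i/j$ equals $ij/j^2$, and each power of two in the binary expansion of $ij$ is a square or a sum of two equal squares.

Set
$$
B_u=\theta^{-1}N_1^\top,\qquad C_z=\begin{bmatrix}N_2\\0\end{bmatrix},\qquad D_{zu}=\begin{bmatrix}0\\I\end{bmatrix},
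$$
$$
C_y=\theta^{-1}N_3,\qquad B_w=\begin{bmatrix}N_4^\top&0\end{bmatrix},\qquad D_{yw}=\begin{bmatrix}0&I\end{bmatrix}.
$$
Both Riccati equations are solved by $\theta I$, with gains $F=-N_1$ and $L=-N_3^\top$. These solutions are stabilizing, because $A-Q/\theta$ and $A-R/\theta$ have negative definite symmetric parts. The conditions on invariant zeros hold because $N_2$ and $N_4$ have full column rank. Finally, $\gamma_0$ is a sum of traces of products of these rational matrices [5, Sec. II-A]. ∎

### Proof of Theorem 2

**Reduction to a finite problem.** Write $U_{J'}$ for (3) with a moderate trial value $J'>0$ in place of $J$. By (4), $U_{J'}\le J'^2/(4a)$ everywhere, and only stopping times with $\mathbb E\tau\le J'/a$ matter. Hence $U_{J'}(x)$ has a moderate Lipschitz constant in $J'$.

The true cost is moderate, since $J\le\rho+C_0(1)$. Convexity in $J'$ gives $|U_{J'}(0)-\rho|\ge\rho|J'-J|/J$. By bisection, it therefore suffices to compute $U_{J'}(x)$ for a given $J'$.

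By the Markov property, truncation at a horizon $t_f$ loses at most
$$
\mathbb P(\tau>t_f)\,\sup U_{J'}\le\frac{J'^3}{4a^2t_f}.
$$
A moderate horizon thus suffices. With a time step $\eta$, use the recursion
$$
y_{i+1}=e^{A\eta}y_i+R^{1/2}\xi_i,\qquad g_{i+1}=g_i+\eta(J'-y_i^\top Qy_i),\qquad y_0=x,\quad g_0=0,
$$
where the $\xi_i$ are the increments of $R^{-1/2}\epsilon$. The mean-square state error is at most $\eta$ times a moderate constant.

Next, quantize each coordinate of $\xi_i$ into moderately many equiprobable bins, and round each step to polynomially many bits. Since $e^{A\eta}$ is orthogonal, these errors accumulate only additively. We can thus make the expected supremum over time of the error in the accumulated reward smaller than the required tolerance.

The result is a Markov chain, also with respect to the original filtration. It has a moderate horizon $T\ge2$, a moderate stopping reward $g$, and states of polynomial bit length. Its transition operator $\mathcal P$ is computable in polynomial space. It remains to approximate its optimal stopping value $\mathcal V_0$. Backward induction would have exponential depth, so we use a different method.

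**Path following.** We use policy iteration with entropy regularization; see [20] for its local quadratic convergence in discounted problems. For stopping problems, the relevant estimates depend on the horizon only through $\Lambda=\log(T+1)$.

A randomized rule stops with a probability $\pi$ that depends on time and state. At each decision, add a reward equal to $\theta$ times the binary entropy of $\pi$. The optimal value then satisfies
$$
\mathcal V_\theta(i)=\theta\log\big(e^{g/\theta}+e^{\mathcal P\mathcal V_\theta(i+1)/\theta}\big),\qquad \mathcal V_\theta(T)=g .
$$
The optimal rule $\pi^*$ has log-odds $(g-\mathcal P\mathcal V_\theta)/\theta$. Given the entire path of the chain, the expected sum of the entropies is the entropy of the stopping index, which is at most $\Lambda$. Therefore
$$
\|\mathcal V_\theta-\mathcal V_{\theta'}\|_\infty\le\Lambda|\theta-\theta'|,\qquad \theta,\theta'\ge0. \tag{19}
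$$

Suppose that $\|\widehat{\mathcal V}-\mathcal V_\theta\|_\infty\le\theta/8$, and let $\pi$ have log-odds $(g-\mathcal P\widehat{\mathcal V})/\theta$. From any initial time and state, the regularized value of $\pi$ falls short of $\mathcal V_\theta$ by
$$
\theta\,\mathbb E\sum\operatorname{KL}(\pi\,\|\,\pi^*),
$$
where the sum runs over the decisions made under $\pi$. The log-odds of the two rules differ by at most $1/8$. Taylor's formula for $\log(1+e^z)$ then gives $\operatorname{KL}(\pi\|\pi^*)\le\pi/32$. The process stops only once, so $\mathbb E\sum\pi\le1$. The shortfall is thus at most $\theta/32$.

Evaluate $\pi$ to within $\theta/32$, and put $\theta'=\theta(1-1/(32\Lambda))$. By (19), the result is within $3\theta/32\le\theta'/8$ of $\mathcal V_{\theta'}$, so the step can be repeated. Start with a moderate $\theta\ge8\|g\|_\infty$ and $\widehat{\mathcal V}(i)=\theta\log(T-i+1)$, which is exact for $g=0$. By (19), polynomially many rounds give $\mathcal V_0$ to the required accuracy.

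**Space.** Evaluating a rule amounts to multiplying $T$ matrices of moderate order. They are substochastic apart from one extra column for the reward, so all partial products have moderate norm. Any entry of the product can be found by recursively halving the list of factors and recomputing entries on demand. This recursion has depth $O(\log T)$, and polynomially many bits control its rounding errors. Each round calls the preceding round as a subroutine. The total recursion depth and the space at each level are therefore polynomial. ∎
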